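# Minimax estimation of possibly vanishing Poisson intensities with covariates on an unknown manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Poisson point patterns, each with a covariate vector, are observed on a $d$-dimensional $C^k$ submanifold, $k\ge2$. The manifold and its volume measure are unknown, so the likelihood cannot be evaluated. In codimension at least two, we determine the minimax squared Hellinger risk for $\beta$-smooth intensities, for every $\beta>0$, up to logarithmic factors. It is the larger of the rate for a known manifold and $n^{-2a/(2+d/k+d/\beta)}$. Here $a=1$ if the intensity may vanish and $a=2$ if it is bounded away from zero. For $a=1$, nothing is assumed near zero when $k\wedge\beta\le2$, and a flatness condition is assumed otherwise. In particular, for $a=1$ and without covariates, a smoothness $\beta>k$ is reduced to the harmonic mean of $\beta$ and $k$, in every dimension. The optimal estimator combines a partial likelihood with counts of unusually close pairs of events and does not reconstruct the manifold. We also show that the dimension-free rates for compositional intensities fail on an unknown manifold.

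## 1 Introduction

Events recorded in many coordinates may lie on a surface that is seen only through the events themselves, as when molecules are located on a cell membrane under several treatments. The intensity per unit area is then defined relative to an unknown measure. Where the intensity vanishes, the surface is not seen at all.

Yara and Terada (2026) analyze maximum likelihood estimation from $n$ point patterns with $d_z$ covariates on a known smooth manifold of dimension $d$. Up to logarithms, their squared Hellinger rate is $n^{-a\beta/(a\beta+d+d_z)}$, with $a=1$ for unrestricted intensities and $a=2$ for intensities bounded away from zero. They also obtain dimension-free rates under a compositional structure. Their likelihood contains an integral against the exact volume measure, and they leave unknown reference measures as an open problem.

In regression, an unknown manifold does not slow the rate (Bickel and Li, 2007; Nakada and Imaizumi, 2020), but no reference measure is involved. For densities, Berenfeld and Hoffmann (2021) obtain the usual pointwise rate with $\beta$ replaced by $\beta\wedge(k-1)$. They remove this restriction for curves and ask whether the regularity of the manifold limits the rate in higher dimensions. Divol (2022) obtains minimax Wasserstein rates for densities that are bounded below and have smoothness at most $k-1$. He first estimates the volume measure, building on Aamari and Levrard (2019).

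We show that the minimax rate for the integrated Hellinger loss is, up to logarithms,

$$
n^{-a\beta/(a\beta+d+d_z)}+n^{-2a/(2+d/k+d/\beta)}. \tag{1}
$$

The second term is the cost of the unknown manifold. It arises because a change of the intensity in a normal direction can be offset by a change in how the manifold is wrinkled. We construct random wrinkles for which this offset is exact for single events, so that only close pairs of events reveal the change. The matching estimator uses those pairs.

Several tools are adapted from other settings. Eliminating a baseline by conditioning goes back to Cox (1972) and, for spatial patterns, to Diggle and Rowlingson (1994). Our pairwise comparisons follow the pattern of $\rho$-estimation (Baraud, Birgé and Sart, 2017). Close pairs and matched mixtures play a similar role in variance estimation (Shen et al., 2020). The wrinkles use two normal directions, as do the spirals of Nash (1954).

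## 2 Model and minimax risk

### 2.1 Poisson process on an unknown manifold

Fix integers $1\le d<d_x$ and $d_z\ge0$, and real numbers $k\ge2$, $\beta>0$ and $K\ge2$. The $C^k$ norm bounds the derivatives of order less than $k$ and the Hölder seminorm, of exponent $k-\lceil k\rceil+1$, of the highest ones.

Let $\mathfrak M$ be the class of compact $d$-dimensional submanifolds $M\subset[-1,1]^{d_x}$ without boundary that have two properties. The volume measure $\nu$ satisfies $\nu(M)\le K$. For every $y\in M$, with tangent space $T_y$, the manifold coincides in the ball $B(y,1/K)$ with a graph

$$
\{y+v+u(v):v\in T_y\},\qquad u:T_y\to T_y^\perp,\quad u(0)=0,\quad Du(0)=0,\quad \|u\|_{C^k}\le K. \tag{2}
$$

For $k=2$, this amounts to a lower bound on the reach. It follows that $\nu(B(y,\rho))\asymp\rho^d$ for $y\in M$ and $\rho\le1$. Hence $M$ meets $O(\ell^{-d})$ cubes of a grid of side $\ell\le1$, each of measure $O(\ell^d)$. Throughout, constants depend only on the fixed parameters, and $n$ is sufficiently large.

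The data are independent pairs $(Z_i,X_i)$, $i\le n$. The covariate $Z_i\in[0,1]^{d_z}$ has law $P_Z$. Given $Z_i$, the pattern $X_i$ is a Poisson process on $M$ with intensity measure $S_0(x\mid Z_i)\,d\nu(x)$. Neither $M$ nor $P_Z$ is known.

### 2.2 Intensity classes and Hellinger loss

Let $\mathcal H^\beta(M)$ consist of the functions $S:M\times[0,1]^{d_z}\to[0,K]$ with the following property. For each point $w$ of the domain there is a polynomial $p_w$ on $\mathbb R^{d_x+d_z}$, of degree less than $\beta$ and with coefficients bounded by $K$, such that

$$
|S(w')-p_w(w')|\le K|w'-w|^\beta\qquad\text{for all } w'\in M\times[0,1]^{d_z}. \tag{3}
$$

This pointwise form of Hölder smoothness uses only the values of $S$ on the manifold and remains meaningful for $\beta>k$. By Taylor's theorem, with a suitable $K$, it covers restrictions of ambient Hölder functions and the class that Yara and Terada (2026) define through affine charts.

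Put $\gamma=k\wedge\beta$. Let $\mathcal S_2(M)$ be the subclass with $S\ge1/K$. Let $\mathcal S_1(M)$ be the subclass with

$$
S(x\mid z)\le K_1\{S(y\mid z)+|x-y|^\gamma\}\qquad\text{for all } x,y,z, \tag{4}
$$

where $K_1\ge K^2$ is a sufficiently large constant. Thus $\mathcal S_2\subset\mathcal S_1$.

Condition (4) allows zero sets of positive measure. **If $\gamma\le2$, in particular if $k=2$, it is no restriction: $\mathcal S_1(M)=\mathcal H^\beta(M)$.** Indeed, (2) and (3) give $S(y+v+u(v)\mid z)=S(y\mid z)+\langle g,v\rangle+O(|v|^\gamma)$ for some vector $g$. Nonnegativity at $-v$ yields $\langle g,v\rangle\le S(y\mid z)+O(|v|^\gamma)$. This proves (4) for nearby points, and boundedness proves it for the others. For $\gamma>2$, (4) is a flatness condition of the kind used by Ray and Schmidt-Hieber (2016).

An estimator is a nonnegative function on $[-1,1]^{d_x}\times[0,1]^{d_z}$ computed from the data, possibly with randomization. It is evaluated on the true manifold:

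$$
H^2(b,b')=\frac12\int_M(\sqrt b-\sqrt{b'})^2d\nu,\qquad
\widetilde H^2(S,S')=\mathbb E_Z H^2\big(S(\cdot\mid Z),S'(\cdot\mid Z)\big).
$$

For $a\in\{1,2\}$, the minimax risk is

$$
\mathcal R_{n,a}=\inf_{\widehat S}\ \sup_{M\in\mathfrak M}\ \sup_{S_0\in\mathcal S_a(M)}\mathbb E\widetilde H^2(\widehat S,S_0).
$$

We use three standard facts about a Poisson process $Y$ with finite intensity measure $\lambda$. For integrable $f\ge0$ and measurable $F\ge0$, the exponential formula and the Mecke equation state that

$$
\mathbb E\prod_{y\in Y}f(y)=e^{\int(f-1)d\lambda},\qquad
\mathbb E\sum_{y\in Y}F(y,Y\setminus\{y\})=\mathbb E\int F(x,Y)\,d\lambda(x) \tag{5}
$$

(Last and Penrose, 2017). The first identity implies Bernstein's inequality: for bounded $G$, with probability at least $1-e^{-s}$,

$$
\sum_{y\in Y}G(y)-\int G\,d\lambda\le\Big(2s\int G^2d\lambda\Big)^{1/2}+s\|G\|_\infty. \tag{6}
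$$

## 3 An oracle inequality without a reference measure

In this section $\nu$ may be any finite measure on a set $M$, and $S_0$ any measurable function with values in $[0,K]$. For an intensity $S$, define the pooled intensity and the label probabilities by

$$
b_S(x)=\frac1n\sum_{i=1}^nS(x\mid Z_i),\qquad \pi_S(i\mid x)=\frac{S(x\mid Z_i)}{nb_S(x)}.
$$

Write $b_0$ and $\pi_0$ for those of $S_0$, with $\pi_0=1/n$ where $b_0=0$.

Let $\mathcal F$ be a finite class of functions with values in $[1/n,K]$, and let $|\mathcal F|$ count their distinct restrictions to $M\times[0,1]^{d_z}$. Given an estimator $\widehat b\ge0$ of $b_0$, which may use the same data, set

$$
\widetilde S\in\arg\max_{S\in\mathcal F}\sum_{i=1}^n\sum_{x\in X_i}\log\pi_S(i\mid x),\qquad
\widehat S_n(x\mid z)=K\wedge\frac{\widehat b(x)\,\widetilde S(x\mid z)}{b_{\widetilde S}(x)}. \tag{7}
$$

Let $R(S)=\mathbb E_Z\int\{S_0\log(S_0/S)+S-S_0\}\,d\nu$. It is at most $\mathbb E_Z\int(S-S_0)^2/S\,d\nu$.

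**Theorem 1 (Oracle inequality).** *With $C$ depending only on $K$ and an upper bound for $\nu(M)$,*

$$
\mathbb E\widetilde H^2(\widehat S_n,S_0)\le C\Big\{\mathbb EH^2(\widehat b,b_0)+\min_{S\in\mathcal F}R(S)+\frac{\log(n|\mathcal F|)}n\Big\}.
$$

The last two terms are those of maximum likelihood with known $\nu$. The unknown measure matters only through $b_0$, which is a function of $x$ alone.

*Proof.* Condition on $Z_1,\dots,Z_n$, and put

$$
\Lambda(S)=\sum_i\sum_{x\in X_i}\log\frac{\pi_S(i\mid x)}{\pi_0(i\mid x)},\qquad
\mathcal E(S)=\frac12\int b_0\sum_i(\sqrt{\pi_S}-\sqrt{\pi_0})^2d\nu.
$$

By (5), $\exp\{\Lambda(S)/2+n\mathcal E(S)\}$ has conditional mean one. Summing over $\mathcal F$ and applying Jensen's inequality gives $\mathbb E\{\Lambda(\widetilde S)/2+n\mathcal E(\widetilde S)\}\le\log|\mathcal F|$.

For a fixed $S\in\mathcal F$ we have $\Lambda(\widetilde S)\ge\Lambda(S)$. The conditional mean of $-\Lambda(S)$ is

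$$
\sum_i\int S_0(x\mid Z_i)\log\frac{S_0(x\mid Z_i)}{S(x\mid Z_i)}\,d\nu-n\int b_0\log\frac{b_0}{b_S}\,d\nu.
$$

Since $b_0\log(b_0/b_S)\ge b_0-b_S$, its expectation is at most $nR(S)$. Therefore

$$
\mathbb E\,\mathcal E(\widetilde S)\le\tfrac12\min_{\mathcal F}R+n^{-1}\log|\mathcal F|.
$$

Truncation at $K$ reduces the loss, so the triangle inequality gives

$$
\frac1n\sum_iH^2\big(\widehat S_n(\cdot\mid Z_i),S_0(\cdot\mid Z_i)\big)
\le\frac12\int\sum_i\Big(\sqrt{\widehat b\,\pi_{\widetilde S}}-\sqrt{b_0\pi_0}\Big)^2d\nu
\le2H^2(\widehat b,b_0)+2\mathcal E(\widetilde S).
$$

It remains to replace the empirical law $P_n$ of the covariates by $P_Z$. For fixed $x$, the pointwise loss of $\widehat S_n$ is one of the functions

$$
g_{c,S}(z)=\Big(\sqrt{K\wedge c^2S(x\mid z)}-\sqrt{S_0(x\mid z)}\Big)^2,\qquad S\in\mathcal F,\quad 0\le c\le\sqrt{nK}.
$$

They take values in $[0,K]$ and are $2K$-Lipschitz in $c$. The inequality $e^{-s}\le1-s/2$ on $[0,1]$ gives $\mathbb E\exp\{n(P_Zg/2-P_ng)/K\}\le1$ for each of them. Taking a grid of mesh $1/n$ for $c$ and using Jensen's inequality again,

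$$
\mathbb E\sup_{c,S}(P_Zg_{c,S}-2P_ng_{c,S})\lesssim\log(n|\mathcal F|)/n.
$$

Integration over $x$ completes the proof. ∎

## 4 Estimation of the pooled intensity from close pairs

Let $M\in\mathfrak M$ and $S_0\in\mathcal S_1(M)$. Condition on the covariates and write $b=b_0$. By averaging, $b$ satisfies (3) and (4) as a function of $x$, with polynomial coefficients bounded by a constant.

Pool all events and split them by independent fair coins. This produces two independent Poisson processes $Y$ and $Y'$ with intensity measure $mb\,d\nu$, where $m=n/2$.

### 4.1 A radial kernel

By linear independence of powers, there is $\kappa\in C_c^\infty(0,1)$ such that $\int_{\mathbb R^d}\kappa(|v|^2)|v|^jdv=\mathbf 1\{j=0\}$ for all integers $0\le j<k$. Put

$$
\kappa_r(x)=r^{-d}\kappa(|x|^2/r^2),\qquad W(y)=\frac1m\sum_{x\in Y'}\kappa_r(x-y).
$$

Radial kernels of higher order are also used by Berenfeld and Hoffmann (2021) and Divol (2022). We need their bias up to order $k$.

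**Lemma 1 (Bias).** *For $y\in M$ and $r\le1/K$, we have $|\mathbb EW(y)-b(y)|\lesssim r^\gamma$.*

*Proof.* Replacing $b$ by its polynomial $p$ at $y$ costs $O(r^\beta)$. By (2), the resulting integral is

$$
\int_{|v|\le1}\kappa\Big(|v|^2+\frac{|u(rv)|^2}{r^2}\Big)\,p\big(y+rv+u(rv)\big)\sqrt{\det\{I+Du(rv)^\top Du(rv)\}}\;dv.
$$

Let $\bar u$ be the Taylor polynomial of $u$ of degree $\lceil k\rceil-1$. At the point $rv$,

$$
|u-\bar u|\lesssim r^k,\quad |Du-D\bar u|\lesssim r^{k-1},\quad |u|+|\bar u|\lesssim r^2,\quad |Du|+|D\bar u|\lesssim r.
$$

Replacing $u$ by $\bar u$ therefore changes each of the three factors by $O(r^k)$.

The new integrand is smooth in $r$, with bounded derivatives. Expand it in powers of $r$. The coefficient of $r^j$ in $|\bar u(rv)|^2/r^2$ is a homogeneous polynomial in $v$ of degree $j+2$, and it vanishes for $j<2$. The other two factors are functions of $rv$. Hence the coefficient of $r^j$ in the integrand is a sum of terms $\kappa^{(i)}(|v|^2)q(v)$, with $q$ homogeneous of degree $j+2i$.

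In polar coordinates, after $i$ integrations by parts, the integral of such a term is a multiple of $\int\kappa(|v|^2)|v|^jdv$. All terms with $1\le j<k$ thus vanish, and the constant term is $p(y)=b(y)$. ∎

When the second term of (1) dominates, $r$ will be much smaller than the distance between neighboring events. Then $W(y)$ is usually zero and is not a consistent estimator of $b(y)$. We use it as a noisy response at the design points $y\in Y$.

### 4.2 A confidence set

Fix an accuracy $\xi$ and a floor $\eta$ with $1/n\le\xi\le\eta\le1$, and suppose that $r=\xi^{1/\gamma}\le1/K$. Let $Q\subset\mathbb R^{d_x}$ be measurable with $\nu(Q)\le v_Q$, where $v_Q$ is known. Let $\mathcal P$ be a finite set of functions $P:Q\to[\eta,\infty)$. Define

$$
U(P,P')=\sum_{y\in Y\cap Q}\frac{P'(y)-P(y)}{P'(y)+P(y)}\Big\{\frac{2W(y)}{P(y)+P'(y)}-1\Big\},
$$

$$
\Theta=1+\frac{\log n}{n\eta r^d},\qquad
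\tau=C_1\Big\{\Theta\log(n|\mathcal P|)+\frac{n\xi^2v_Q}{\eta}\Big\},\qquad
\mathcal C=\Big\{P\in\mathcal P:\max_{P'\in\mathcal P}U(P,P')\le\tau\Big\}.
$$

**Theorem 2 (Confidence set).** *Suppose that some $P_0\in\mathcal P$ satisfies $|P_0-b|\le C_0\xi$ on $M\cap Q$, and put*

$$
\varrho_P=\frac{P-P_0}{P+P_0},\qquad \Delta(P)=\sum_{y\in Y\cap Q}\varrho_P(y)^2.
$$

*If $C_1$ is large enough in terms of $C_0$ and the fixed parameters, then, with probability at least $1-3/n$, we have $P_0\in\mathcal C$ and $\Delta(P)\le4\tau$ for every $P\in\mathcal C$.*

The factor $\Theta$ measures the loss from using only those events that have a close neighbor.

*Proof.* By (4) and $\xi\le\eta\le P_0$,

$$
b(x)+\eta\lesssim P_0(y)\qquad\text{for } x\in M,\ y\in M\cap Q,\ |x-y|\le r. \tag{8}
$$

Take an $r$-net of $M$ with $O(r^{-d})$ points, a number polynomial in $n$. If the net point $x'$ is within distance $r$ of $x$, then (4) bounds the mean of $Y(B(x',2r))$ by $Cmr^d\{b(x)+\eta\}$. By (6) and a union bound, with probability at least $1-1/n$,

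$$
Y(B(x,r))\lesssim mr^d\,\Theta\,\{b(x)+\eta\}\qquad\text{for all }x\in M. \tag{9}
$$

The sum $\sum_{Y\cap Q}\xi^2/P_0^2$ has terms in $[0,1]$ and mean $O(n\xi^2v_Q/\eta)$. So, with probability at least $1-1/n$,

$$
\sum_{Y\cap Q}\xi^2/P_0^2\lesssim n\xi^2v_Q/\eta+\log n. \tag{10}
$$

Fix $Y$ satisfying (9) and (10). For $P\in\mathcal P$ put $g=2\varrho_P/(P_0+P)$, so that $|g|\le2|\varrho_P|/P_0$. With sums over $Y\cap Q$ and expectations over $Y'$,

$$
U(P_0,P)=-\Delta(P)+\sum g\,(\mathbb EW-P_0)+\sum g\,(W-\mathbb EW).
$$

By Lemma 1, the first sum is at most $C\xi\sum|\varrho_P|/P_0\le\Delta(P)/4+C\sum\xi^2/P_0^2$.

The second sum is the centered sum over $Y'$ of the function $G(x)=m^{-1}\sum_yg(y)\kappa_r(x-y)$. By (8),

$$
|G(x)|\lesssim\frac1{mr^d\{b(x)+\eta\}}\sum_{y\in Y\cap Q\cap B(x,r)}|\varrho_P(y)|.
$$

Together with (9), this gives $\|G\|_\infty\lesssim\Theta$. The Cauchy–Schwarz inequality and (9) also give

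$$
m\int G^2b\,d\nu\lesssim\frac{\Theta}{r^d}\sum_{y\in Y\cap Q}\varrho_P(y)^2\,\nu(B(y,r))\lesssim\Theta\,\Delta(P).
$$

By (6), with probability at least $1-1/n$, the second sum is at most $\Delta(P)/4+C\Theta\log(n|\mathcal P|)$ for all $P$.

On these events, $U(P_0,P)\le-\Delta(P)/2+\tau$ for every $P$. In particular $P_0\in\mathcal C$. If $P\in\mathcal C$, antisymmetry gives $\tau\ge U(P,P_0)\ge\Delta(P)/2-\tau$. ∎

### 4.3 Uniform control between events

A member of $\mathcal C$ may be large on a part of $M$ where $b=0$, and the data need not reveal this. We will therefore use the pointwise minimum over $\mathcal C$. The next lemma ensures that the minimum is not too small.

**Lemma 2 (Envelope bound).** *Let $Y$ be a Poisson process with a nonatomic intensity measure $\lambda$ of finite mass $|\lambda|$. Let $V$ be an $N$-dimensional space of measurable functions containing the constants. For $s\ge1$, put*

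$$
F(x,Y)=\sup\Big\{1\wedge f(x)^2: f\in V,\ \sum_{y\in Y}\big(1\wedge f(y)^2\big)\le s\Big\}.
$$

*Then $\mathbb E\int F(x,Y)\,d\lambda(x)\le2N^3s\{1+\log(1+|\lambda|)\}$.*

*Proof.* Among the evaluation functionals at the points of $Y$, choose a basis of their span with maximal absolute determinant. Call the chosen set of points $B_1$. By Cramer's rule, every other evaluation is a combination of these with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008). Remove $B_1$ and repeat. This partitions $Y$ into nonempty sets $B_1,B_2,\dots$ of size at most $N$.

Let $x\in B_j$, and let $f$ be admissible in $F(x,Y\setminus\{x\})$. Each of $B_1,\dots,B_j$ contains a point at which $|f|\ge|f(x)|/N$. Hence $j\{1\wedge f(x)^2\}\le N^2(s+1)$. Summing over $x$,

$$
\sum_{x\in Y}F(x,Y\setminus\{x\})\le2N^3s\{1+\log(1+|Y|)\}.
$$

The Mecke equation and Jensen's inequality give the claim. ∎

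## 5 Convergence rates on an unknown manifold

### 5.1 Smooth intensities

Define

$$
\delta_n=n^{-\beta/(a\beta+d+d_z)},\qquad \epsilon_n=n^{-2/(2+d/k+d/\beta)},\qquad \xi_n=\delta_n\vee\epsilon_n.
$$

**Theorem 3 (Convergence rate).** *For $a\in\{1,2\}$, there is an estimator of the form (7), depending on neither $M$ nor $P_Z$, such that for every $P_Z$,*

$$
\sup_{M\in\mathfrak M}\ \sup_{S_0\in\mathcal S_a(M)}\mathbb E\widetilde H^2(\widehat S_n,S_0)\le C\xi_n^a\log^3n.
$$

*Proof.* Put $\xi=\xi_n$, $\ell=\xi^{1/\beta}$ and $r=\xi^{1/\gamma}$. Take $\eta=\xi$ if $a=1$ and $\eta=1/(4K)$ if $a=2$. In both cases $\xi^2/\eta\asymp\xi^a$.

*The pooled estimator.* Partition $[-1,1]^{d_x}$ by a grid of side $\ell$. On each cube $Q$, let $\mathcal P$ consist of the functions $p\vee\eta$, where $p$ has degree less than $\beta$ and coefficients in $n^{-1}\mathbb Z\cap[-C,C]$. Then $\log|\mathcal P|\lesssim\log n$, and we may take $v_Q=C\ell^d$. Define

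$$
\widehat b(x)=\min_{P\in\mathcal C}P(x),\qquad x\in Q,
$$

with $\widehat b=0$ on $Q$ if $\mathcal C$ is empty.

*The risk on one cube.* By (3), one of these polynomials, $p_0$, is within $O(\xi)$ of $b$ on $M\cap Q$. So is $P_0=p_0\vee\eta$. Since $\widehat b$ is bounded, the exceptional event of Theorem 2 contributes $O(\ell^d/n)$ to the risk. Outside that event, $\widehat b\le P_0$. Also $(\sqrt{P_0}-\sqrt b)^2\lesssim\xi^2/\eta$, so it suffices to compare $\widehat b$ with $P_0$.

Let $Q_+=\{x\in M\cap Q:p_0(x)\ge2\eta\}$. For $a=2$ this is all of $M\cap Q$. For $a=1$, we have $(\sqrt{P_0}-\sqrt{\widehat b})^2\le2\xi$ outside $Q_+$.

On $Q_+$, associate with $P=p\vee\eta$ the function $f=(p-p_0)/p_0$. These functions lie in the space of ratios $q/p_0$ with $\deg q<\beta$, which has bounded dimension and contains the constants. If $p\ge\eta$, then $\varrho_P=f/(2+f)$. If $p<\eta$, then $|\varrho_P|\ge1/3$. In both cases $1\wedge f^2\le9\varrho_P^2$.

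Every $P\in\mathcal C$ therefore gives an admissible $f$ in Lemma 2, applied to $Y\cap Q_+$ with $s=36\tau$. Choosing the $P$ that attains the minimum at $x\in Q_+$, we obtain

$$
\Big(\sqrt{P_0(x)}-\sqrt{\widehat b(x)}\Big)^2\le P_0(x)\{1\wedge f(x)^2\}\le2b(x)F(x,Y\cap Q_+)+C\xi^2/\eta.
$$

The last step holds because $P_0>2b$ forces $P_0\lesssim\xi$, and then $P_0\le P_0^2/\eta\lesssim\xi^2/\eta$. By Lemma 2 with $d\lambda=mb\,d\nu$, the risk on $Q$ is $O(\ell^d\xi^2/\eta+\tau n^{-1}\log n)$.

*Summation.* Adding over the $O(\ell^{-d})$ cubes that meet $M$,

$$
\mathbb EH^2(\widehat b,b_0)\lesssim\frac{\xi^2\log n}{\eta}+\frac{\log^2n}{n\ell^d}+\frac{\log^3n}{n^2\eta\,r^d\ell^d}. \tag{11}
$$

Since $\xi\ge\delta_n$, we have $n\ell^d\xi^a\ge1$. We also have $n^2\xi^2r^d\ell^d\ge1$. This follows from $\xi\ge\epsilon_n$ if $\gamma=k$, and from $n\ell^d\xi\ge1$ if $\gamma=\beta$. Hence (11) is $O(\xi^a\log^3n)$.

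*The covariates.* Let $\mathcal F$ consist of the piecewise polynomials of degree less than $\beta$ on a grid of side $\ell$ in $(x,z)$, with coefficients as above, truncated to $[\eta,K]$. Counting restrictions to $M\times[0,1]^{d_z}$ gives

$$
\log|\mathcal F|\lesssim\ell^{-d-d_z}\log n\le n\xi^a\log n.
$$

By (3), some $S\in\mathcal F$ is uniformly within $O(\xi)$ of $S_0$, so $R(S)\lesssim\xi^2/\eta$. Theorem 1 completes the proof. ∎

If $M$ is known, ordinary maximum likelihood over this class $\mathcal F$, with $\xi=\delta_n$, has risk $O(\delta_n^a\log n)$ by the oracle inequality of Yara and Terada (2026). The term $\epsilon_n^a$ is therefore due to the manifold being unknown, and not to its roughness alone.

### 5.2 Optimality

**Theorem 4 (Minimax lower bound).** *Let $d_x\ge d+2$, let $P_Z$ be uniform, and let $K$ be sufficiently large.*

*(i) For $a\in\{1,2\}$, we have $\mathcal R_{n,a}\ge c\,\xi_n^a$.*

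*(ii) If $d\ge2k$, then for the two affine intensities $S_\pm(x\mid z)=1\pm x_{d+1}/2$,*

$$
\inf_{\widehat S}\ \sup_{M\in\mathfrak M}\ \max_{S_0\in\{S_+,S_-\}}\mathbb E\widetilde H^2(\widehat S,S_0)\ge c\,n^{-4k/(2k+d)}.
$$

Theorems 3 and 4 establish (1). The exponent for a known manifold is attainable exactly when

$$
\frac dk\le2(a-1)+\frac{d+2d_z}{\beta}.
$$

For intensities bounded away from zero, this holds for every $\beta$ when $d\le2k$. For vanishing intensities, it fails in every dimension once $\beta>k(1+2d_z/d)$. With $a=1$, $d_z=0$ and $\beta>k$, the rate is

$$
n^{-\bar\beta/(\bar\beta+d)},\qquad \bar\beta=\frac{2k\beta}{k+\beta}.
$$

For example, on a space curve of positive reach the exponent tends to $4/5$ as $\beta\to\infty$, whereas it tends to $1$ when the curve is known.

*Proof.* Fix a smooth closed $d$-manifold $M_0\subset[-1,1]^{d_x}$ in the span of $e_1,\dots,e_d,e_{d+2}$. Choose it to contain a flat neighborhood of $I=[0,1/4]^d\times\{0\}$.

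*Step 1: the term $\delta_n^a$.* Take $M=M_0$. Divide $I\times[0,1]^{d_z}$ into cubes of side $\ell\asymp\delta_n^{1/\beta}$. To the constant $\delta_n^{2-a}$, add in each cube a rescaled smooth bump of height $\pm c\delta_n$. For small $c$ these intensities belong to $\mathcal S_a(M_0)$.

Two intensities that differ in one sign satisfy $\widetilde H^2\asymp c^2\delta_n^a\ell^{d+d_z}\asymp c^2/n$. By (5), the squared Hellinger distance between their sample laws is at most $n$ times this. Assouad's lemma gives $\mathcal R_{n,a}\gtrsim\delta_n^a$.

For (i), we may now assume that $\epsilon_n>\delta_n$. This implies $\beta>k$.

*Step 2: wrinkled manifolds.* Choose negative powers of two $\ell\asymp\epsilon_n^{1/\beta}$ and $r\asymp\epsilon_n^{1/k}$, so that $r\le\ell/2$. For a small constant $c>0$, put

$$
h=c\,\epsilon_n,\qquad \eta=\epsilon_n^{2-a},\qquad \varepsilon=h/\eta\le1/2.
$$

The definition of $\epsilon_n$ and the inequality $\epsilon_n>\delta_n$ give

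$$
n^2h^2r^d\ell^d\asymp c^2,\qquad n\eta r^d\asymp\big(n\epsilon_n^{a+d/\beta}\big)^{-1}\le1. \tag{12}
$$

Divide $I$ into blocks of side $\ell$. Divide the concentric cube of side $\ell/2$ in each block into cells of side $r$. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le\pi$, and let $\phi_j$ be its copy rescaled to cell $j$.

Identify $(x_{d+1},x_{d+2})$ with a complex number. Replace cell $j$ by the graph of

$$
u_j(v)=h\,\zeta_j\big(1-e^{\mathrm i\sigma_j\phi_j(v)}\big),\qquad |\zeta_j|=1,\quad \sigma_j=\pm1. \tag{13}
$$

The combined perturbation has $C^k$ norm $O(h/r^k)=O(1)$ and slope $O(r)$. By the inverse function theorem, the resulting manifold $M$ belongs to $\mathfrak M$ for large $K$. The volume element of patch $j$ is $(1+h^2|\nabla\phi_j|^2)^{1/2}dv$, which does not depend on $\omega_j=(\zeta_j,\sigma_j)$.

Given signs $\theta_Q$ indexed by the blocks, define on the wrinkled block $Q$

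$$
S_\theta(x\mid z)=\eta+\theta_Qx_{d+1}/2=\eta\{1+\varepsilon\theta_Qg(x)\},\qquad g(x)=\frac{x_{d+1}}{2h}\in[-1,1],
$$

and set $S_\theta=\eta$ elsewhere on $M$.

To check (3) at a point $y$, use the affine function that defines $S_\theta$ there. Since $x_{d+1}=0$ off the patches, this function differs from $S_\theta$ only on patches of other blocks. These are at distance at least $\ell/4$ from $y$, and the difference is at most $2h\le K(\ell/4)^\beta$ for small $c$. Also $\eta/2\le S_\theta\le3\eta/2$. Hence $S_\theta\in\mathcal S_a(M)$.

*Step 3: the prior.* Let $\Pi$ be the uniform law of $\omega=(\zeta,\sigma)$. We drop the index $j$. Under $\Pi$, for every fixed $v$,

$$
\mathbb E\{\zeta\mid u(v)\}=\frac{u(v)}{2h}. \tag{14}
$$

If $\phi(v)=0$, both sides vanish. Otherwise $u(v)$ is uniform on the same circle for both values of $\sigma$, so it is independent of $\sigma$. Solving (13) for $\zeta$ and averaging over $\sigma$ gives (14), because

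$$
\frac1{1-e^{\mathrm i\phi}}+\frac1{1-e^{-\mathrm i\phi}}=1.
$$

Draw $\theta$ uniformly. Given $\theta$, draw the $\omega_j$ independently, with density $1-\varepsilon\theta_Q\operatorname{Re}\zeta$ relative to $\Pi$ for the cells of block $Q$.

*Step 4: the information in one cell.* The covariates and the pattern labels carry no information, because $S_\theta$ does not depend on $z$. Given $\theta$, the pooled events on different patches are independent.

For one patch, take as reference the law under which $\omega\sim\Pi$ and the pooled intensity is $n\eta$. The number $N$ of events is then Poisson and independent of $\omega$. Its mean is $\mu\asymp n\eta r^d\lesssim1$. Under the sign $\theta_Q=\pm1$, the joint law of $\omega$ and the events $y_1,\dots,y_N$ has density

$$
L_\pm=(1\mp\varepsilon\operatorname{Re}\zeta)\,e^{\mp\varepsilon\mu\bar g(\omega)}\prod_{l=1}^N\{1\pm\varepsilon g(y_l)\},
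$$

where $\bar g(\omega)\in[-1,1]$ is the average of $g$ over the patch. The density $q_\pm$ of the events alone is the conditional mean of $L_\pm$ given the events, under the reference law. There are three cases.

- If $N=0$, then $q_\pm=1+O(\varepsilon\mu)$.
- If $N=1$, the base point $v$ of the event is independent of $\omega$, because the volume element is deterministic. By (14),
$$
q_\pm=\{1\mp\varepsilon g(y_1)\}\{1\pm\varepsilon g(y_1)\}+O(\varepsilon\mu).
$$
The leading term is the same for both signs.
- If $N\ge2$, then $|L_+-L_-|\le C^N\varepsilon$, and so $|q_+-q_-|\le C^N\varepsilon$.

In all cases $q_\pm\ge C^{-N-1}$. The squared Hellinger distance between the two laws of the cell is therefore at most

$$
C\varepsilon^2\mu^2+\varepsilon^2\sum_{N\ge2}\frac{(C\mu)^N}{N!}\lesssim\varepsilon^2\mu^2\asymp n^2h^2r^{2d}.
$$

A block has at most $(\ell/r)^d$ cells. By (12), changing one sign $\theta_Q$ changes the law of the data by $O(c^2)$ in squared Hellinger distance. For small $c$, the total variation distance is at most $1/2$.

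*Step 5: the loss.* The loss is measured on a random manifold, so we first pass to a fixed measure. Let $\bar\nu_j$ be the $\Pi$-average of the volume measure of patch $j$. For an estimator $\widehat S$, let $\widehat S^{(j)}$ be its value after deleting the events on that patch.

Given $\theta$, the function $\widehat S^{(j)}$ is independent of $\omega_j$ and of the events on patch $j$. It equals $\widehat S$ when the patch is empty. This has conditional probability at least $e^{-2\mu}$ for every $\omega_j$, and the prior density is at least $1/2$. The expected loss on patch $j$, given $\theta$, is thus at least a constant times

$$
\mathbb E_\theta\iint\Big(\sqrt{\widehat S^{(j)}}-\sqrt{S_\theta}\Big)^2d\bar\nu_j\,dP_Z.
$$

Add this quantity for two sign vectors $\theta,\theta'$ that differ only in the block containing $j$. By the triangle inequality and Step 4, the sum is at least

$$
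\frac14\int\big(\sqrt{S_\theta}-\sqrt{S_{\theta'}}\big)^2d\bar\nu_j\gtrsim\eta\varepsilon^2\int g^2d\bar\nu_j\gtrsim\frac{h^2r^d}{\eta}.
$$

The number of cells is of order $r^{-d}$. Averaging over $\theta$ and summing over cells gives a Bayes risk of order at least $h^2/\eta\asymp\epsilon_n^a$. This proves (i).

For (ii), repeat Steps 2–5 with the single block $I$ and with $\eta=1$, $r\asymp n^{-2/(2k+d)}$ and $h=cr^k$. Then $S_\theta=S_\pm$ on all of $M$. We have $n^2h^2r^d\asymp c^2$, and $nr^d\lesssim1$ because $d\ge2k$. The resulting bound is of order $h^2\asymp n^{-4k/(2k+d)}$. ∎

### 5.3 Intensities with a compositional structure

Let $\mathcal G$ be the class of compositions $g_q\circ\dots\circ g_0$ on $[-1,1]^{d_x}\times[0,1]^{d_z}$ with values in $[1/K,K]$. As in Schmidt-Hieber (2020), each $g_i$ maps a bounded box of fixed dimension into the next, and each of its components depends on at most $t_i$ coordinates and has $C^{\beta_i}$ norm at most $K$. Assume that every $\beta_i\ge k$, and put $p_*=\max_it_i/\beta_i$. With a known reference measure, the rate is $n^{-2/(2+p_*)}$ up to logarithms, whatever the dimension of the domain (Yara and Terada, 2026).

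**Theorem 5 (Rates under a composition assumption).** *The minimax risk over $M\in\mathfrak M$ and $S_0\in\mathcal G$ is at most*

$$
C\big\{n^{-2/(2+p_*)}+n^{-4/(2+p_*+d/k)}\big\}\log n.
$$

*Under the assumptions of Theorem 4(ii), it is at least $c\,n^{-4/(2+d/k)}$.*

The compositional rate is thus preserved when $d\le k(2+p_*)$ and is unattainable when $d>2k(1+p_*)$. As $d$ grows, both exponents are asymptotic to $4k/d$, however simple the composition.

*Proof.* The lower bound follows from Theorem 4(ii), because $S_\pm\in\mathcal G$.

For the upper bound, $\mathcal G$ is bounded in $C^k$, so Section 4 applies with $\beta=\gamma=k$ and larger constants. A $C^{\beta_i}$ ball in $t_i$ variables has uniform $\xi$-entropy $O(\xi^{-t_i/\beta_i})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). All layers are Lipschitz. Hence $\mathcal G$ contains a uniform $\xi$-net $\mathcal F$ with $\log|\mathcal F|\lesssim\xi^{-p_*}$. Take

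$$
\xi=n^{-1/(2+p_*)}\vee n^{-2/(2+p_*+d/k)}.
$$

Apply Theorem 2 with $Q=[-1,1]^{d_x}$, $v_Q=K$, $\eta=1/K$ and $\mathcal P=\{b_S:S\in\mathcal F\}$. Let $\widehat b$ be any member of $\mathcal C$, or of $\mathcal P$ if $\mathcal C$ is empty.

By (5), $\mathbb Ee^{-\Delta(P)}\le\exp\{-\frac m2\int\varrho_P^2\,b\,d\nu\}$. With probability at least $1-1/n$, therefore,

$$
\frac m2\int\varrho_P^2\,b\,d\nu\le\Delta(P)+\log(n|\mathcal P|)\qquad\text{for all }P\in\mathcal P.
$$

All intensities lie in $[1/K,K]$, so

$$
\mathbb EH^2(\widehat b,b_0)\lesssim\frac\tau n\lesssim\xi^2+\frac{\xi^{-p_*}}n\Big(1+\frac{\log n}{n\xi^{d/k}}\Big)\lesssim\xi^2\log n.
$$

Theorem 1 with the class $\mathcal F$ gives the result. ∎

## 6 Discussion

An unknown reference measure affects the two parts of a conditional intensity differently. The relative effect of the covariates can be estimated without any knowledge of the measure. The pooled intensity must be calibrated against the local geometry, and its accuracy is limited by the number of close pairs of events. This limit gives the second term of (1). For intensities that may vanish, it can dominate even on curves.

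Some questions remain open.

- The lower bound requires codimension two, so optimality for hypersurfaces is not established.
- For $a=1$ and $k\wedge\beta>2$, the upper bound uses the flatness condition (4).
- The rate is sharp for the class defined by (3). When $\beta>k$, restrictions of ambient Hölder functions form a smaller class, for which the exact exponent is not determined here. There is likewise a gap between the two bounds in Theorem 5. Smoothness in geodesic coordinates, as used by Berenfeld and Hoffmann (2021), is a different assumption again.
- The estimator uses $d$, $k$ and $\beta$ and searches finite nets. We do not address adaptation, efficient computation or the logarithmic factors.
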